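\documentclass{llncs}
\usepackage{latexsym,amsmath,amssymb}

\newcommand{\J}{{\cal J}}
\newcommand{\eqs}[1]{\langle {#1} \rangle}
\newcommand{\NI}{\noindent}
\newcommand{\HB}{\hfill{$\Box$}}
\newcommand{\II}{\vspace{2 mm}}
\newcommand{\Proof}{\NI{\bf Proof.}\ }
\def\smallromani{\renewcommand{\theenumi}{\roman{enumi}}
\renewcommand{\labelenumi}{(\theenumi)}}

\title{Robinson, Gauss and Boole: A Structure Theorem for Algebras with Reproductive Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The denotational semantics of first-order logic of Apt \cite{Apt00}
returns an error on the equations it cannot solve. Over a Herbrand
algebra such errors can be avoided by unification, and over a vector
space by Gaussian elimination. We study all algebras, finite or
infinite, in which, as in these two, every solvable equation (with
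parameters from the domain) has a {\em reproductive solution}: a single
substitution that solves the equation and leaves each of its solutions
unchanged.

We prove that every such algebra is of exactly one of two kinds. Either
its equations express, on two fixed values, disjunctions of every
length, or it satisfies a form of the decomposition rule of unification
modulo linear equations over an abelian group. In the second case every
first-order formula built from equations is equivalent to a Boolean
combination of answers. Among these algebras, those in which a
non-trivial equation in one variable has at most one solution fall into
three pure types: the algebras that obey the decomposition rule, the
flat modules over semihereditary domains, and the two-element Boolean
algebra.
\end{abstract}

\section{Introduction}
\subsection*{Background}

A logic program computes by solving equations. The unification algorithm
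of Robinson \cite{Rob65} replaces a solvable equation between terms by
one substitution that carries the same information. The equation can
then be discarded and the computation continues with the substitution as
its state.

Two other classical procedures have this property: Gaussian elimination
and the method of L\"{o}wenheim \cite{Low10} for Boolean equations. The
analogy between unification and linear algebra was developed by Lassez,
Maher and Marriott \cite{LMM88}, and Boolean unification was brought
into logic programming by B\"{u}ttner and Simonis \cite{BS87}. Trees,
linear arithmetic and Booleans became the standard domains of constraint
logic programming, see for example Colmerauer \cite{Col90}.

\subsection*{Equations as Assignments}

Apt and Bezem \cite{AB99} proposed to execute first-order formulas over
an arbitrary interpretation, and Apt \cite{Apt00} gave this proposal a
denotational semantics. There the states are substitutions and an
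equation acts as an assignment. Since the algebra is arbitrary, only
very simple equations are solved and all others yield an {\em error\/}
state. Apt suggested specializing the semantics to interpretations in
which errors are less frequent. He named two in which equations cause no
errors at all: the Herbrand algebras and the reals with linear
expressions. Both were subsequently treated by Apt and Vermeulen
\cite{AV02}.

This raises the question of what other examples there can be. To make it
precise we use the two properties that are verified in \cite{Apt00} for
the outcome $\eta$ of an equation: $\eta$ solves the equation, and the
equation is equivalent to $\eta$ read as a conjunction of equalities.
Such an $\eta$ is traditionally called a {\em reproductive solution}. We
call an algebra {\em reproductive\/} if each solvable equation, possibly
with parameters from the domain, has one.

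Reproductive solutions are known to exist in many specific cases, for
instance for primal algebras (Nipkow \cite{Nip90}) and for discriminator
varieties (Burris \cite{Bur92}, and recently Sofronie-Stokkermans
\cite{Sof26}). Their counterparts for equational theories are the
projective unifiers of Ghilardi \cite{Ghi97}. The existence of these has
been analyzed within particular families, such as the modal logics above
S4 (Dzik and Wojtylak \cite{DW12}) and the Fregean varieties
(S{\l}omczy\'{n}ska \cite{Slo12}). We are not aware of a result that
starts with an arbitrary reproductive algebra and derives its structure.

\subsection*{Rationale for This Paper}

Our aim is to provide such a result. It explains why the same three
procedures keep reappearing. We prove the following for an arbitrary
reproductive algebra with at least two elements.

\begin{enumerate}
\item Exactly one of two cases arises. In the first, there are elements
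$a,b$ such that each disjunction $x_1 = a \vee \dots \vee x_n = a$ is
equivalent on $\{a,b\}^n$ to an equation. In the second, an abelian
group acts freely on the domain, and each equation
$p(x_1, \dots, x_n) = p(y_1, \dots, y_n)$ decomposes into a linear
system over this group and $n$ equations that compare the arguments one
by one.

\item In the first case, if the solution sets in one variable satisfy
the descending chain condition, then one of them is a two-element
Boolean algebra. Solving systems of equations is then NP-hard.

\item If each non-trivial equation in one variable has at most one
solution, then the algebra is of Robinson's, Gauss's or Boole's type. If
all equations can be solved by eliminating variables, then only the
first two types occur. These are the types of the two examples of
\cite{Apt00}.

\item In the second case of item 1, every first-order formula built from
equations is equivalent to a Boolean combination of answers.
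\end{enumerate}

We assume no finiteness of the domain or of the language, and no
algebraic laws. In particular, the group in item 1 is not given in
advance. It is constructed from the reproductive solutions.

The paper is organized as follows. Section \ref{sec:repr} introduces the
reproductive algebras. In Section \ref{sec:disj} we determine when they
express disjunction, and in Section \ref{sec:trans} we construct the
group for those that do not. Item 1 is proved in Section \ref{sec:dich},
items 2 and 3 in Section \ref{sec:pure}, and item 4 in Section
\ref{sec:fol}. Section \ref{sec:concl} lists some questions that remain
open.

\section{Reproductive Algebras}
\label{sec:repr}

Throughout, $\J$ is an algebra for some language of terms, and its
domain $D$ has at least two elements. We fix an element $o \in D$ and
write $o$ also for the tuples $(o, \dots, o)$.

Following \cite{Apt00}, a {\em generalized term\/} is a term in which
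elements of $D$ may be used as constants. The sides of equations and the
values of substitutions are generalized terms. For a substitution
$\eta = \{x_1/h_1, \dots, x_n/h_n\}$ we denote by $\eqs{\eta}$ the
formula $x_1 = h_1 \wedge \dots \wedge x_n = h_n$. We write
$\J \models \phi$ if $\phi$ holds for all values of its free variables.

\begin{definition}
A substitution $\eta$ is a {\em reproductive solution\/} of $s = t$ if
\[
\J \models (s = t)\eta \quad \mbox{and} \quad
\J \models s = t \leftrightarrow \eqs{\eta}.
\]
The algebra $\J$ is {\em reproductive\/} if every equation that has a
solution in $\J$ has a reproductive solution.
\HB
\end{definition}

For an outcome that consists of one substitution, these conditions
correspond to the two conclusions of the Soundness Theorem of
\cite{Apt00}, in the quantifier-free form in which they are established
there for equations. It will be more convenient to work with functions
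than with substitutions.

\begin{definition} \mbox{}
\begin{itemize}
\item A {\em polynomial\/} is a function $D^n \to D$ defined by a
generalized term. A {\em polynomial map\/} $D^n \to D^m$ is a tuple of
polynomials.

\item A {\em solution set\/} is a set $\{x \in D^n \mid p(x) = q(x)\}$,
where $p$ and $q$ are polynomial maps.

\item A {\em retraction\/} onto $S \subseteq D^n$ is a polynomial map
$r: D^n \to D^n$ with values in $S$ such that $r(x) = x$ for all
$x \in S$.
\HB
\end{itemize}
\end{definition}

Solution sets are closed under finite intersections, products and
preimages under polynomial maps. In particular, by fixing some
coordinates of a solution set we get a solution set.

A reproductive solution remains one if we delete its bindings of the
variables foreign to the equation and replace these variables by $o$
elsewhere. So an equation has a reproductive solution iff there is a
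retraction onto its solution set. This extends to systems.

\begin{note} \label{not:retr}
In a reproductive algebra there is a retraction onto each non-empty
solution set.
\end{note}
\Proof
We use induction on the number of equations. Let $r$ be a retraction
onto $S$, and let $S'$ be defined by one equation and meet $S$. Then
$r^{-1}(S')$ is non-empty and defined by one equation, so there is a
retraction $r'$ onto it. The map $x \mapsto r(r'(x))$ is a retraction
onto $S \cap S'$.
\HB

\begin{example} \label{exa:basic}
A {\em solved form\/} of an equation is an equivalent formula
$\eqs{\eta}$, with no new variables, in which no variable bound by
$\eta$ occurs on a right-hand side. Then $\eta$ is a reproductive
solution. So Herbrand algebras and vector spaces are reproductive.

Suppose next that ``{\bf if} $u = v$ {\bf then} $y$ {\bf else} $z$'' is
a polynomial, as it is in the two-element Boolean algebra. If $c$ is a
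solution of $s = t$, then by binding each $x_i$ to
``{\bf if} $s = t$ {\bf then} $x_i$ {\bf else} $c_i$'' we get a
reproductive solution. This is L\"{o}wenheim's method.
\HB
\end{example}

\begin{example} \label{exa:mixed}
The procedures can also be mixed. Let $T$ be the set of ground terms
built from some constructors and the rational numbers, and let
$D := \mathbb{Q} \times T$. Take the linear operations on the first
components and the constructors on the second ones, in each case setting
the other component of the result to $0$. Add the operations
$(q,t) \mapsto (0,q)$ and $((q,t),(q',t')) \mapsto (q,t')$.

An equation now consists of a linear equation and an equation between
terms with linear expressions among their leaves. Unification reduces
the latter to a solved form and further linear equations, after which
Gaussian elimination applies. So this algebra is reproductive.
\HB
\end{example}

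\section{Expressing Disjunction}
\label{sec:disj}

The following notions separate the Boolean algebra from the other
examples. From now on letters such as $x,y,a,b$ may stand for tuples.

\begin{definition} \mbox{}
\begin{itemize}
\item A pair $(a,b)$ of different elements of $D^k$ is {\em
disjunctive\/} if for each $n \geq 1$ some solution set
$S \subseteq (D^k)^n$ omits $(b, \dots, b)$ and contains all other
points of $\{a,b\}^n$. We call $\J$ {\em propositional\/} if it has a
disjunctive pair with $k = 1$.

\item A set $S \subseteq D^m \times D^n$ is {\em rectangular\/} if
$(x,y), (x,y'), (x',y) \in S$ implies $(x',y') \in S$. We call $\J$ {\em
rectangular\/} if each solution set is rectangular, however its
coordinates are split into two groups.

\item $\J$ satisfies the {\em term condition\/} if for all polynomial
maps $p$ and all $x,x',y,y'$
\begin{equation}
p(x,y) = p(x,y') \mbox{ implies } p(x',y) = p(x',y'). \tag{TC}
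\end{equation}
\HB
\end{itemize}
\end{definition}

In the first item one equation suffices to define $S$, as we can keep
just one that fails at $(b, \dots, b)$. On $\{a,b\}^n$ it is equivalent
to $x_1 = a \vee \dots \vee x_n = a$. If we represent truth by $(a,b)$
and falsehood by $(b,a)$, then on these values every propositional
clause is expressed by an equation. This explains the terminology. The
term condition is the standard definition of an abelian algebra, see
Hobby and McKenzie \cite{HM88}.

\begin{lemma} \label{lem:path}
Let $\J$ be reproductive and $a,b,c \in D^k$. If $(a,b)$ is disjunctive,
then so is $(a,c)$ or $(c,b)$.
\end{lemma}
\Proof
We can assume that $c \notin \{a,b\}$. Fix $n$ and put
$P_j := \{a,b,c\}^j \times \{a,b\}^{n-j}$. We first construct for
$j \in [0..n]$ a solution set $S_j$ that omits $(b, \dots, b)$ and
contains each point of $P_j$ that has a coordinate $a$.

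The set $S_0$ exists by assumption. Given $S_j$, let $Y$ consist of
those $x$ for which $(u,x,v) \in S_j$ for all
$(u,v) \in \{a,b,c\}^j \times \{a,b\}^{n-j-1}$ that have a coordinate
$a$. Then $Y$ is a solution set that contains $a$ and $b$. Take a
retraction $r$ onto $Y$ and put
$S_{j+1} := \{(u,x,v) \mid (u,r(x),v) \in S_j\}$. This set is as
required, since $r$ has its values in $Y$ and fixes $a$ and $b$.

Suppose now that the definition of a disjunctive pair fails for $(a,c)$
at the length $n_1$ and for $(c,b)$ at the length $n_2$. Take
$n := n_1 + n_2$. Order $\{a,c,b\}^n$ coordinatewise by $a < c < b$, and
let $u$ be a minimal point outside $S_n$. It has no coordinate $a$, so
it has $n_1$ coordinates $c$ or $n_2$ coordinates $b$. Fix in $S_n$ the
remaining coordinates as in $u$. By the minimality of $u$ the resulting
solution set contradicts the choice of $n_1$ or of $n_2$.
\HB
\II

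The next lemma shows that in a reproductive algebra a single disjunction
of length two gives rise to disjunctions of all lengths.

\begin{lemma} \label{lem:rect}
For a reproductive algebra $\J$ the following are equivalent:
\begin{enumerate}\smallromani
\item $\J$ is not propositional,
\item $\J$ is rectangular,
\item $\J$ satisfies the term condition.
\end{enumerate}
\end{lemma}
\Proof
Assume $(ii)$. Then no pair is disjunctive, as the case $n = 2$ shows.
Also (TC) holds, by the rectangularity of
$\{(u,v) \mid p(u,y) = p(u,v)\}$.

Suppose now that $(ii)$ fails. So some solution set $S$ contains
$(a_1,a_2)$, $(a_1,b_2)$ and $(b_1,a_2)$, but not $(b_1,b_2)$. Put
\[
Z := \{x \mid (x,a_2) \in S\} \times \{y \mid (a_1,y) \in S\},
\]
$a := (a_1,a_2)$ and $b := (b_1,b_2)$. Both $a$ and $b$ belong to $Z$.
Let $r = (r_1,r_2)$ be a retraction onto $S \cap Z$ and define
\[
(z_1,z_2) \cdot (w_1,w_2) := (r_1(z_1,w_2), \: r_2(w_1,z_2)).
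\]
This is a polynomial map with values in $Z$. For $z \in Z$ the points
$(z_1,a_2)$ and $(a_1,z_2)$ are fixed by $r$. Hence for $z \in Z$
\[
z \cdot a = z, \qquad a \cdot z = a, \qquad z \cdot z = r(z).
\]
Let $c := r(b)$. Then $c \neq b$ and $b \cdot b = c \cdot c = c$. In
particular $a \cdot b = a \cdot a$, whereas $b \cdot b \neq b \cdot a$.
So $(iii)$ fails.

To refute $(i)$ consider the maps $T(z) := z \cdot b$ and
$F(z) := c \cdot z$. We have $T(b) = F(c)$ and $T(c) = F(b)$. Call a
composition $W$ of copies of $T$ and $F$ {\em separating\/} if
$W(b) \neq W(c)$. The empty composition is separating, and by the last
two equalities $WT$ is separating iff $WF$ is. Two cases arise.
\II

\NI
1. For some separating $W$ none of $WT^j$, $j \geq 1$, is separating.

Consider the equation
\[
W((\cdots(b \cdot x_1) \cdots) \cdot x_n) =
W((\cdots(c \cdot x_1) \cdots) \cdot x_n).
\]
At a point of $\{a,b\}^n$ with $j$ coordinates $b$ it states that
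$WT^j(b) = WT^j(c)$. So it holds iff $j \geq 1$, and $(b,a)$ is
disjunctive.
\II

\NI
2. For each separating $W$ some $WT^j$, $j \geq 1$, is separating.

Then so is $WT^{j-1}F$. Hence for each $n$ there is a separating $W$
with exactly $n$ occurrences of $F$. Obtain $W_x$ by replacing in $W$
the $i$th of them by the map $z \mapsto x_i \cdot z$, for
$i \in [1..n]$. The equation $W_x(b) = W_x(c)$ fails at
$x = (c, \dots, c)$. It holds at all other points of $\{a,c\}^n$, since
$z \mapsto a \cdot z$ is constant on $Z$. So $(a,c)$ is disjunctive.
\II

In both cases we found a disjunctive pair of tuples. Pass from its first
member to the second by changing one coordinate at a time. By Lemma
\ref{lem:path} two consecutive tuples form a disjunctive pair. Fixing
their common coordinates we obtain a disjunctive pair of elements.
\HB

\section{Translations}
\label{sec:trans}

In this section $\J$ is reproductive and not propositional. So it is
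rectangular and satisfies (TC). We extract from $\J$ its linear part.

\begin{definition}
A {\em translation\/} is a function $z \mapsto q(z,w)$ on $D$, where
$w \in D^k$ and $q: D \times D^k \to D$ is a polynomial such that
$q(\cdot,w_0)$ is the identity for some $w_0$. We denote the set of
translations by $G$.
\HB
\end{definition}

In universal algebra such functions are known as the twins of the
identity. Over a vector space they are the usual translations, while
over a Herbrand algebra only the identity is one.

Consider two translations $q(\cdot,v)$ and $q'(\cdot,w)$, with the
identity obtained at $v_0$ and $w_0$. Put $Q(z,v,w) := q(q'(z,w),v)$.
This polynomial shows that $G$ is closed under composition. We make
three further observations.
\begin{itemize}
\item Translations are injective, since by (TC) $q(z,v) = q(z',v)$
implies $q(z,v_0) = q(z',v_0)$.

\item Translations that agree at one point are equal, since by (TC) the
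truth of $Q(z,v,w_0) = Q(z,v_0,w)$ does not depend on $z$.

\item Translations commute. Indeed, for a fixed $z$ the equation
$q(q'(z,w),v) = q'(q(z,v),w)$ holds if $v = v_0$ or $w = w_0$, so by
rectangularity it always holds.
\end{itemize}
Thus $G$ is a commutative cancellative monoid. We write it additively,
denote $g(z)$ by $g + z$, and let $G^n$ act on $D^n$ coordinatewise.

\begin{note} \label{not:trans} \mbox{}
\begin{enumerate}\smallromani
\item The elements of $G^n$ are exactly the maps $q(\cdot,w)$, where
$q: D^n \times D^k \to D^n$ is a polynomial map and $q(\cdot,w_0)$ is
the identity for some $w_0$.

\item Let $p$ be a polynomial map on $D^n$ and $g \in G^n$. Then
$p(x) = p(y)$ iff $p(g+x) = p(g+y)$. If $p(g+x) = p(x)$ holds for one
$x$, then it holds for all $x$.
\end{enumerate}
\end{note}
\Proof
$(i)$ The $i$th component of $q(z,w_0)$ does not depend on $z_j$ for
$j \neq i$. By (TC) neither does that of $q(z,w)$, so it is a
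translation of $z_i$. For the converse, place $n$ polynomials with
disjoint parameters side by side.

$(ii)$ Represent $g$ as in $(i)$ and apply (TC) to $p(q(x,w))$, first
changing $w$ and then changing $x$.
\HB
\II

We call a function $\lambda: D^k \to G^n$ a {\em family\/} on $D^k$ if
$(z,w) \mapsto \lambda(w) + z$ is a polynomial map. Constant functions
are families. Families are closed under sums, under forming tuples and
under substitution of polynomial maps for their arguments. Since
$\lambda(w) = \mu(w)$ iff $\lambda(w) + o = \mu(w) + o$, an equality
between families defines a solution set.

It follows that for every splitting of the arguments of a family
$\lambda$
\begin{equation}
\lambda(u,v) + \lambda(u',v') = \lambda(u,v') + \lambda(u',v).
\label{eq:add}
\end{equation}
Indeed, for fixed $u',v'$ this holds if $u = u'$ or $v = v'$, and
rectangularity applies.

So far reproductive solutions entered only through Lemma \ref{lem:rect}.
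We now use them to obtain subtraction. The idea is that a retraction
onto a hyperplane corrects the error in the equation of this hyperplane
by distributing it over the coordinates. By adding up these corrections
we recover the error, with the opposite sign.

\begin{lemma}[Subtraction] \label{lem:sub}
$G$ is a group. For each family $\lambda$ on $X = D^k$:
\begin{enumerate}\smallromani
\item there is a polynomial map $m: X^3 \to X$ such that $m(z,a,a) = z$
and $\lambda(m(z,a,b)) = \lambda(z) - \lambda(a) + \lambda(b)$,
\item $-\lambda$ is a family,
\item there is a family $\sigma: X^2 \to G^k$ such that
$\lambda(\sigma(x,y) + x) = \lambda(y)$.
\end{enumerate}
\end{lemma}
\Proof
We begin with $(i)$ and compute in the group of differences of $G$.
Indices are taken modulo 4. Let $r = (r_1, \dots, r_4)$ be a retraction
onto
\[
S := \{w \in X^4 \mid
\lambda(w_1) + \lambda(w_3) = \lambda(w_2) + \lambda(w_4)\},
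\]
and put $\delta_i(w) := \lambda(r_i(w)) - \lambda(w_i)$. Each $\delta_i$
vanishes on $S$, in particular at $o$. So by (\ref{eq:add})
\[
\delta_i(w) = \sum_{j=1}^{4} \delta_{ij}(w_j),
\]
where $\delta_{ij}(a)$ is the value of $\delta_i$ at the point with $a$
in place $j$ and $o$ elsewhere. The point with $a$ in places $j, j+1$
and $o$ elsewhere belongs to $S$, so $\delta_{i,j+1} = -\delta_{ij}$.
Writing $\psi_i := \delta_{ii}$ we get
\begin{equation}
\lambda(r_i(w)) = \lambda(w_i) + \psi_i(w_i) - \psi_i(w_{i+1})
+ \psi_i(w_{i+2}) - \psi_i(w_{i+3}).
\label{eq:corr}
\end{equation}
Since $r(w) \in S$, we have $\sum_i (-1)^i \lambda(r_i(w)) = 0$. For
$w = (o,o,o,a)$ we have $\delta_i(w) = (-1)^i \psi_i(a)$, so
\begin{equation}
\sum_{i=1}^{4} \psi_i(a) = \lambda(o) - \lambda(a).
\label{eq:trace}
\end{equation}

Let $m_i(z,a,b)$ be $r_i(w)$ for the point $w$ with
$w_i = w_{i+1} = z$, $w_{i+2} = a$ and $w_{i+3} = b$. If $a = b$, then
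$w \in S$, so $m_i(z,a,a) = z$. By (\ref{eq:corr})
\[
\lambda(m_i(z,a,b)) = \lambda(z) + \psi_i(a) - \psi_i(b).
\]
Define $m(\cdot,a,b)$ as the composition of the four maps
$m_i(\cdot,a,b)$. Then $(i)$ follows from (\ref{eq:trace}).

Each $g \in G$ equals $\mu(a)$ for a family $\mu$ that vanishes at some
$w_0$. Applying $(i)$ to $\mu$ we get $-g = \mu(m(w_0,a,w_0)) \in G$. So
$G$ is a group. Next, $(ii)$ holds since
$-\lambda(a) = \lambda(m(o,a,o)) - 2\lambda(o)$. Finally, by Note
\ref{not:trans}$(i)$ we have $m(z,x,y) = \sigma(x,y) + z$ for a family
$\sigma$. Taking $z = x$ we get $(iii)$.
\HB
\II

For a polynomial map $p$ on $X = D^k$ we define the group
\[
H_p := \{g \in G^k \mid p(g+x) = p(x) \mbox{ for all } x\}.
\]
Further, let $b: X^2 \to X$ be a polynomial map with $b(z,z) = z$, and
let $g \in G^k$. By Note \ref{not:trans}$(i)$ the map
$z \mapsto b(z, g+z)$ is an element of $G^k$. We denote it by $b[g]$.
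The operation $g \mapsto b[g]$ turns families into families. It is an
endomorphism of $G^k$, as we see by applying (\ref{eq:add}) to
$b[\lambda(u) + \mu(v)]$, where $\lambda(u') = \mu(v') = 0$.

\begin{lemma} \label{lem:proj}
For each polynomial map $p$ on $D^k$ there is an endomorphism $\pi_p$ of
$G^k$ that has its values in $H_p$, is the identity on $H_p$ and turns
families into families.
\end{lemma}
\Proof
Let $(r_1,r_2)$ be a retraction onto $\{(x,y) \mid p(x) = p(y)\}$ and
put $\pi_p(g) := r_2[g] - r_1[g]$. We have
$p(r_1[g] + z) = p(r_2[g] + z)$ for all $z$, so $\pi_p(g) \in H_p$. If
$g \in H_p$, then the retraction fixes $(z,g+z)$, so $r_1[g] = 0$ and
$r_2[g] = g$. The last claim follows from Lemma \ref{lem:sub}$(ii)$.
\HB
\II

The next lemma states that translations are the only means by which a
change in one argument of a polynomial can compensate for a change in
another.

\begin{lemma}[Separation] \label{lem:sep}
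Let $X = D^k$ and let $p$ be a polynomial map on $X^n$. There is a
family $\lambda$ on $X$ with the following property. If $p(x) = p(y)$
and $\lambda(x_j) = \lambda(y_j)$ for all $j \in [1..n]$, then for all
$i \in [1..n]$
\[
p(x_1, \dots, x_{i-1}, y_i, x_{i+1}, \dots, x_n) = p(x).
\]
\end{lemma}
\Proof
Let $S$ be the set of sequences of pairs
$((x_1,y_1), \dots, (x_n,y_n))$ with $p(x) = p(y)$. Take a retraction
onto $S$, with the components $r_i: (X^2)^n \to X^2$.

For $i \neq j$ evaluate $r_i$ at the sequence that has $(z,z)$ in place
$i$, $(o,u)$ in place $j$ and $(o,o)$ elsewhere. For $u = o$ this
sequence is in $S$ and the result is $(z,z)$. So by Note
\ref{not:trans}$(i)$ the result is in general of the form
$(\lambda_{ij}(u) + z, \: \lambda'_{ij}(u) + z)$ for two families
$\lambda_{ij}$ and $\lambda'_{ij}$. Let $\lambda$ be the tuple of all
these families (or any family, if $n = 1$). By (TC) the following then
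holds for {\em all\/} arguments of $r_i$:
\begin{quote}
if $j \neq i$ and $\lambda(u) = \lambda(u')$, then the value of $r_i$ is
not affected by changing the second member of the $j$th pair from $u$ to
$u'$.
\end{quote}

Take now $x,y,i$ as in the statement. Let $w$ have $(x_i,y_i)$ in place
$i$ and $(x_j,x_j)$ in each place $j \neq i$. Comparing $w$ with
$((x_1,y_1), \dots, (x_n,y_n)) \in S$ we get $r_i(w) = w_i$. Comparing
it with $((x_1,x_1), \dots, (x_n,x_n)) \in S$ we get $r_j(w) = w_j$ for
$j \neq i$. So $w$ is fixed by the retraction and belongs to $S$.
\HB
\II

A reproductive solution of $p(x) = p(y)$ may bind both $x$ and $y$. We
now show that it can be chosen to bind only $y$.

\begin{lemma}[Matching] \label{lem:match}
For each polynomial map $p$ on $X = D^k$ there is a polynomial map
$d: X^2 \to X$ such that
\begin{enumerate}\smallromani
\item $p(d(x,y)) = p(x)$,
\item if $p(x) = p(y)$, then $d(x,y) = y$,
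\item if $p(x) = p(x')$, then $d(x,y) = d(x',y)$.
\end{enumerate}
\end{lemma}
\Proof
Let $(x,y) \mapsto (x \ast y, \: x \diamond y)$ be a retraction onto
$\{(x,y) \mid p(x) = p(y)\}$. Then $p(x \ast y) = p(x \diamond y)$ and
$x \ast x = x \diamond x = x$. Our first approximation to $d$ is
\[
e(x,y) := (x \diamond y) \ast x.
\]
It satisfies $(ii)$: if $p(x) = p(y)$, then $e(x,y) = y \ast x = y$.

To see when it satisfies $(i)$, put
$t(a,b,u,v) := (a \diamond u) \diamond (v \diamond b)$ and
$s(u,v) := t(o,o,u,v)$. Both $t(u,v,u,v)$ and $t(u,v,v,u)$ equal
$u \diamond v$, so by (TC) $s(u,v) = s(v,u)$. Let $\lambda$ be the
family that the Separation Lemma provides for $s$. If
$\lambda(x) = \lambda(y)$, then $s(y,x) = s(x,y)$ yields
$s(y,x) = s(x,x)$. By (TC) $t(x,x,y,x) = t(x,x,x,x)$, that is
$(x \diamond y) \diamond x = x$. Since
$p(e(x,y)) = p((x \diamond y) \diamond x)$, we have shown that
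\begin{equation}
\lambda(x) = \lambda(y) \mbox{ implies } p(e(x,y)) = p(x).
\label{eq:e}
\end{equation}

Take $\sigma$ for $\lambda$ from Lemma \ref{lem:sub}$(iii)$ and
abbreviate $\sigma(y,x)$ to $g$. So $\lambda(g+y) = \lambda(x)$. Define
\[
d(x,y) := -\pi_p(e[g]) + e(x, g+y).
\]
By Lemmas \ref{lem:sub}$(ii)$ and \ref{lem:proj} this is a polynomial
map. By (\ref{eq:e}) we have $p(e(x,g+y)) = p(x)$, and
$-\pi_p(e[g]) \in H_p$. So $(i)$ holds.

Suppose that $p(x) = p(y)$. Then $e(x,y) = y = e(y,y)$, so by (TC)
\[
e(x,g+y) = e(y,g+y) = e[g] + y.
\]
Hence $p(e[g] + y) = p(x) = p(y)$, and by Note \ref{not:trans}$(ii)$
$e[g] \in H_p$. Consequently $\pi_p(e[g]) = e[g]$ and $d(x,y) = y$. This
proves $(ii)$.

Finally, if $p(x) = p(x')$, then by $(ii)$ $d(x,x') = d(x',x')$. So
$(iii)$ follows by (TC).
\HB

\begin{lemma} \label{lem:move}
Let $p$ be a polynomial map and $\lambda$ a family, both on $D^k$. If
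$p(x) = p(y)$, then $\lambda(h + x) = \lambda(y)$ for some $h \in H_p$.
\end{lemma}
\Proof
Take $d$ from the Matching Lemma and apply Lemma \ref{lem:sub}$(iii)$ to
the family $z \mapsto \lambda(d(x,z))$. We get $g \in G^k$ with
$\lambda(d(x,g+x)) = \lambda(d(x,y)) = \lambda(y)$. Put $h := d[g]$.
Then $h + x = d(x,g+x)$, and $h \in H_p$ by Lemma \ref{lem:match}$(i)$.
\HB

\section{The Dichotomy}
\label{sec:dich}

We can now prove the main result. For a polynomial $p: D^n \to D$ let
$p_i(z)$ be $p(o, \dots, o, z, o, \dots, o)$, with $z$ in place $i$. The
definition of $H_p$ makes sense for any group that acts on $D$.

\begin{theorem}[Dichotomy] \label{thm:dich}
For each reproductive algebra $\J$ exactly one of the following holds.
\begin{enumerate}\smallromani
\item $\J$ is propositional.

\item Some abelian group $G$ acts freely on $D$ by unary polynomials in
such a way that for every polynomial $p: D^n \to D$:
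\begin{enumerate}
\item[(a)] $H_p$ is the set of solutions of a linear system $g = Pg$,
where $P$ is a matrix of endomorphisms of $G$, and $g \in H_p$ as soon
as $p(g+x) = p(x)$ for one $x$,

\item[(b)] for all $x,y \in D^n$
\[
p(x) = p(y) \quad \mbox{iff} \quad
\exists g \in H_p \: \bigwedge_{i=1}^{n} p_i(g_i + x_i) = p_i(y_i).
\]
\end{enumerate}
\end{enumerate}
\end{theorem}
\Proof
Suppose that $\J$ is not propositional and let $G$ be the group of
translations. It acts freely, since translations that agree at one point
are equal. Property (a) follows from Note \ref{not:trans}$(ii)$ and
Lemma \ref{lem:proj}, with $P$ the matrix of $\pi_p$.

By (TC), changing the $i$th argument of $p$ from $u$ to $v$ preserves
the value of $p$ iff $p_i(u) = p_i(v)$. So the right-hand side of (b)
implies $p(y) = p(g+x) = p(x)$.

Conversely, let $p(x) = p(y)$. Take the family $\lambda$ on $D$ that the
Separation Lemma provides for $p$, and apply Lemma \ref{lem:move} to the
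family $z \mapsto (\lambda(z_1), \dots, \lambda(z_n))$. We get
$g \in H_p$ such that $\lambda(g_i + x_i) = \lambda(y_i)$ for all $i$.
Also $p(g+x) = p(y)$. By the Separation Lemma and the above consequence
of (TC), $p_i(g_i + x_i) = p_i(y_i)$ for all $i$.

It remains to show that $(ii)$ excludes $(i)$. By the second part of (a)
applied to $p_i$, the truth of $p_i(g_i + z) = p_i(z)$ does not depend
on $z$. So if $x_i = y_i$, then the right-hand side of (b) does not
depend on this common value. Hence (TC) holds, and by Lemma
\ref{lem:rect} $\J$ is not propositional.
\HB
\II

Over a Herbrand algebra $G$ is trivial and (b) is the decomposition rule
of the unification algorithm. Over a vector space $G$ is transitive and
the content of (b) lies in the linear system. In Example \ref{exa:mixed}
$G$ is $\mathbb{Q}$, acting on the first components, and both
ingredients are needed. No comparable restriction on the polynomials is
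possible in case $(i)$, because by Example \ref{exa:basic} every algebra
becomes reproductive once a conditional is added to it.

One might try to weaken the hypothesis and require only that each
solvable equation be equivalent to one formula
$\exists {\bf y} \eqs{\eta}$, with new variables ${\bf y}$. The theorem
then becomes false.

\begin{example} \label{exa:convex}
Let $D$ consist of the finitely supported probability distributions on
the natural numbers with rational weights. As operations take all maps
$D^n \to D$ that preserve rational convex combinations. A non-empty
solution set is countable and convex. By sending the point masses onto
its elements we represent it as the image of $D$ under a polynomial map.
So the weaker requirement is met.

Each polynomial satisfies $p(x,y) + p(x',y') = p(x,y') + p(x',y)$. Hence
the algebra is rectangular and $(i)$ fails. Suppose that $(ii)$ holds. A
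non-zero $g \in G$ permutes the point masses and fixes none. Choose a
point mass $v$ and let $p$ send $g+v$ to $v$ and fix the other point
masses. Then $p(g+x) = p(x)$ holds for $x = v$ but for no point mass
outside $\{v, g+v\}$, contrary to (a). So $G$ is trivial. But then (b)
fails for $p(x_1,x_2) := (x_1+x_2)/2$, which is symmetric although $p_1$
is injective.
\HB
\end{example}

\section{Three Pure Types}
\label{sec:pure}

We first show that under a chain condition the first case of the
Dichotomy Theorem is caused by an actual Boolean algebra. The condition
holds in particular for all finite algebras.

\begin{theorem} \label{thm:bool}
Let $\J$ be reproductive and propositional, and suppose that there is no
infinite strictly descending chain of solution sets in $D$. Then there
is a two-element solution set $X \subseteq D$ such that every operation
on $X$ is the restriction of a polynomial.
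\end{theorem}
\Proof
Let $X \subseteq D$ be minimal among the solution sets that contain a
disjunctive pair, and let $(a,b)$ be such a pair in $X$.

Suppose that a solution set $Y$ with at least two elements is properly
contained in $X$. Let $e$ be a retraction onto $Y$. The pairs
$(a,e(a))$, $(e(a),e(b))$ and $(e(b),b)$ lie respectively in the
solution sets
\[
X \cap e^{-1}(e(a)), \qquad Y, \qquad X \cap e^{-1}(e(b)).
\]
All three are proper subsets of $X$, since the first and the last meet
$Y$ in one point. By Lemma \ref{lem:path} one of the pairs is
disjunctive, contrary to the choice of $X$. We conclude:
\begin{quote}
$(*)$ a solution set in $D$ that contains two points of $X$ contains $X$.
\end{quote}

Take a solution set $S \subseteq X^2$ that contains $(a,a)$, $(a,b)$ and
$(b,a)$, but not $(b,b)$. By $(*)$ it contains $X \times \{a\}$ and
$\{a\} \times X$, and $(b,y) \in S$ only for $y = a$. So, again by
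$(*)$, if $y \neq a$, then $(x,y) \in S$ only for $x = a$. Thus
$S = (X \times \{a\}) \cup (\{a\} \times X)$.

Let $(r_1,r_2)$ be a retraction onto $S$. By symmetry we can assume that
$r_1(b,b) = a$. Also $r_1(x,a) = x$ and $r_1(a,x) = a$ for $x \in X$.
The equations $r_1(x,b) = a$ and $r_1(x,x) = a$ hold for $x = a$ and
$x = b$, hence on $X$. So for $x \in X \setminus \{b\}$ the equation
$r_1(x,y) = a$ has the two solutions $y = b$ and $y = x$. By $(*)$ it
holds for $y = a$, which means that $x = a$.

Consequently $X = \{a,b\}$. With $a$ read as false and $b$ as true,
$r_1(x,y)$ is $x \wedge \neg y$. Together with the constants it
generates all Boolean functions.
\HB
\II

For such an algebra propositional satisfiability reduces to the
solvability of systems of equations built from finitely many fixed
polynomials. So the latter problem is NP-hard.

Call now $\J$ {\em one-dimensional\/} if each equation in one variable
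that has two solutions holds on all of $D$. This excludes mixtures such
as Example \ref{exa:mixed}.

We recall two notions from ring theory. A ring $R$ is {\em right
semihereditary\/} if its finitely generated right ideals are projective.
Equivalently, for each row $a \in R^n$ the columns $v$ with $av = 0$
form a set $PR^n$, where $P$ is an idempotent matrix. A left $R$-module
$M$ is {\em flat\/} if whenever $ax = 0$ for a row $a \in R^n$ and a
column $x \in M^n$, then $x = By$ for a column $y$ over $M$ and a matrix
$B$ over $R$ with $aB = 0$. Domains are not assumed to be commutative.

\begin{theorem}[Trichotomy] \label{thm:tri}
Each one-dimensional reproductive algebra is of exactly one of the
following types.
\begin{description}
\item[Robinson:] For each polynomial $p$ we have $p(x) = p(y)$ iff
$x_i = y_i$ for all arguments $i$ on which $p$ depends. In this case
each solvable equation has a solved form.

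\item[Gauss:] $D$ is a flat left module over a right semihereditary
domain $R$, and the polynomials are exactly the functions
$c + a_1 x_1 + \dots + a_n x_n$ with $c \in D$ and $a_i \in R$.

\item[Boole:] $D$ has two elements and all operations on $D$ are
polynomials.
\end{description}
Conversely, all algebras of the last two types are one-dimensional and
reproductive.
\end{theorem}
\Proof
The types exclude each other. Indeed, $x+y$ and $x \wedge y$ violate the
rule of the first type, and $x \wedge y$ violates (TC), which holds in
modules.

The solution sets in $D$ are $D$, the singletons and the empty set. So
if $\J$ is propositional, then by Theorem \ref{thm:bool} it is of
Boole's type. Assume that it is not propositional and let $G$ be its
group of translations. Note that each unary polynomial is constant or
injective. Two cases arise.
\II

\NI
1. $G$ is trivial.

Then the required rule is property (b) of the Dichotomy Theorem. Let
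$r = (r_1, \dots, r_n)$ be a retraction onto the solution set of an
equation, and let $I$ be the set of arguments on which some $r_i$
depends. Applying the rule to the equalities $r_i(r(x)) = r_i(x)$ we get
$r_j(x) = x_j$ for $j \in I$. So the equalities $x_j = r_j(x)$ for
$j \notin I$, with the irrelevant arguments of $r_j$ set to $o$, are a
solved form.
\II

\NI
2. $G$ is not trivial.

Then some family with values in $G$ is not constant. By suitably fixing
all its arguments but one we get a non-constant family
$\lambda: D \to G$. It is injective, since the polynomial
$\lambda(x) + o$ is. By Lemma \ref{lem:sub}$(i)$ the map
$x \mapsto \lambda(x) - \lambda(o)$ is a bijection of $D$ onto a
subgroup of $G$. Transfer the group structure along it to $D$. The zero
is $o$, and $x + y = m(x,o,y)$ and $-x = m(o,x,o)$ are polynomials.

Let $R$ be the set of unary polynomials that fix $o$. For any polynomial
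$p$ the function $\lambda(p(x))$ is a family, so by (\ref{eq:add})
\[
p(x) = p(o) + a_1(x_1) + \dots + a_n(x_n),
\]
where $a_i(z) := p_i(z) - p(o)$ and $a_i \in R$. Applying this to
$a(x+y)$ we see that each $a \in R$ is an endomorphism. So $R$ is a
ring, $D$ is a faithful $R$-module and the polynomials are as claimed.
The non-zero elements of $R$ are injective, so $R$ is a domain.

Take a row $a \in R^n$. A retraction onto $\{x \in D^n \mid ax = 0\}$
fixes the zero, so it is given by an idempotent matrix $P$ with
$aP = 0$. Each solution satisfies $x = Px$, so $D$ is flat. If $av = 0$
for a column $v \in R^n$, then $vz$ is a solution for each $z \in D$.
Hence $Pvz = vz$ for all $z$, that is $Pv = v$. So $R$ is right
semihereditary.
\II

For the converse, Boole's type is covered by Example \ref{exa:basic}.
Over an algebra of Gauss's type each equation is equivalent to one of
the form $ax = c$. Let $u$ be a solution and let $P$ be the idempotent
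matrix associated with $a$. If $ax = 0$, then $x = By$ with $aB = 0$, so
$PB = B$ and $Px = x$. Hence $x \mapsto u + P(x-u)$ is a retraction onto
the solution set. If $n = 1$ and $a \neq 0$, then $P = 0$, so the
solution is unique.
\HB
\II

For example, the additive group of integers is of Gauss's type, although
$2x = 3y$ has no solved form. For solved forms we obtain the following
answer to the question raised in the introduction.

\begin{corollary}
If each solvable equation over $\J$ has a solved form, then $\J$ is of
Robinson's or of Gauss's type.
\end{corollary}
\Proof
Such an algebra is reproductive. It is one-dimensional, since a solved
form in one variable is empty or fixes its value. It is not of Boole's
type, since $x \vee y = 1$ has three solutions, while over a two-element
domain the number of solutions of a solved form is a power of two.
\HB
\II

Divisions into a combinatorial, a linear and possibly a Boolean case are
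familiar in universal algebra, and they suggested the form of our
results. The closest to Theorem \ref{thm:tri} is the theorem of
P\'{a}lfy \cite{Pal84}: a finite algebra with at least three elements
whose unary polynomials are constant or bijective is essentially unary
or has the polynomials of a vector space. We also mention the
decomposition of decidable locally finite varieties by McKenzie and
Valeriote \cite{MV89}, and the classification of the varieties whose
finitely generated members are free by Kearnes, Kiss and Szendrei
\cite{KKS18}. The hypotheses of these theorems exclude the Herbrand
algebra with a binary function symbol.

\section{First-Order Formulas}
\label{sec:fol}

We now turn to arbitrary first-order formulas whose atoms are equations
between generalized terms. In \cite{Apt00} the outcomes of a formula are
described by the formulas $\exists {\bf y} \eqs{\eta}$. We call such a
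formula an {\em answer\/} if it has the form
\[
\exists {\bf y} \: (x_1 = h_1({\bf y}) \wedge \dots \wedge x_n = h_n({\bf y})).
\]
Accordingly, an {\em answer set\/} is the image of a polynomial map, or
the empty set.

In a reproductive algebra the answer sets are, by Note \ref{not:retr},
exactly the projections of the solution sets. So they are closed under
finite intersections, products, and images and preimages under
polynomial maps. The difficulty is the combination of negation and
quantification. We need two lemmas.

\begin{lemma} \label{lem:answer}
If $\J$ is reproductive and not propositional, then every answer set is
rectangular.
\end{lemma}
\Proof
Consider the image of a polynomial map $w \mapsto (p(w),q(w))$. Given
$x,y,z$ with $p(x) = p(y)$ and $q(z) = q(y)$, we have to find $w$ such
that $p(w) = p(z)$ and $q(w) = q(x)$.

Take $d$ for $p$ from the Matching Lemma and put $s(u,v) := q(d(u,v))$.
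Note that $s(u,u) = q(u)$. Take $\lambda$ for $s$ from the Separation
Lemma. By Lemma \ref{lem:move} there is $h \in H_q$ such that
$z' := h + z$ satisfies $\lambda(z') = \lambda(y)$. We have
$s(z',z') = q(z) = s(y,y)$, so by the Separation Lemma
$s(z',y) = s(y,y)$. By (TC)
\[
q(d(z',x)) = s(z',x) = s(y,x) = q(x),
\]
where the last step uses $d(y,x) = x$. Also $p(d(z',x)) = p(z')$. Put
$w := -h + d(z',x)$. Then $q(w) = q(x)$ since $h \in H_q$, and
$p(w) = p(z)$ by Note \ref{not:trans}$(ii)$.
\HB
\II

For a binary relation $R$ we write $R(w)$ for the section
$\{z \mid (w,z) \in R\}$. Two sections of a rectangular relation are
equal or disjoint.

\begin{lemma} \label{lem:test}
Let $R_i$, $i \in I$, be finitely many rectangular relations and let $U$
be a set. There is a finite $F \subseteq U$ such that for all $w$
\[
F \subseteq \bigcup_{i \in I} R_i(w) \mbox{ implies }
U \subseteq \bigcup_{i \in I} R_i(w).
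\]
\end{lemma}
\Proof
We use induction on the size of $I$. If $U$ is empty, take
$F := \emptyset$. Otherwise choose $z \in U$. For each $i$ such that $z$
lies in a section of $R_i$, let $C_i$ be this unique section, and let
$F_i$ be the finite set for $U \setminus C_i$ and $I \setminus \{i\}$.
Let $F$ consist of $z$ and the elements of these sets $F_i$.

Suppose that the sections at $w$ cover $F$. Then $z \in R_i(w)$ for some
$i$, so $R_i(w) = C_i$. The set $F_i$ is disjoint from $C_i$, so it is
covered by the other sections. By the induction hypothesis they cover
$U \setminus C_i$.
\HB
\II

By the {\em covering problem\/} for $\J$ we mean the problem of deciding
whether finitely many given answer sets in $D^n$ have the union $D^n$.

\begin{theorem}[Quantifier Elimination] \label{thm:qe}
Let $\J$ be reproductive and not propositional.
\begin{enumerate}\smallromani
\item Each first-order formula built from equations is equivalent in
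$\J$ to a Boolean combination of answers.

\item Suppose that the function symbols and the domain elements are
effectively enumerated, and that some algorithm returns for each
equation a reproductive solution or reports that there is no solution.
Then the truth in $\J$ of such formulas is decidable iff the covering
problem is. In that case the Boolean combination in $(i)$ can be
computed.
\end{enumerate}
\end{theorem}
\Proof
$(i)$ Equations define answer sets, so it suffices to show that the
Boolean combinations of answer sets are closed under projections. Each
such combination is a finite union of sets
$A_0 \setminus (A_1 \cup \dots \cup A_m)$, where the $A_i$ are answer
sets and $A_0 = t(D^k)$ for a polynomial map $t$. Put
$S_i := t^{-1}(A_i)$ and let $p$ be $t$ followed by the projection. We
have to deal with the set
\[
B := p(D^k \setminus (S_1 \cup \dots \cup S_m)).
\]

Take $d$ for $p$ from the Matching Lemma. As $z$ ranges over $D^k$, the
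point $d(w,z)$ ranges exactly over $p^{-1}(p(w))$. So $p(w) \in B$ iff
$d(w,z)$ lies outside all the $S_i$ for some $z$. The relations
$R_i := \{(w,z) \mid d(w,z) \in S_i\}$ are answer sets, hence
rectangular by Lemma \ref{lem:answer}. By Lemma \ref{lem:test} it
therefore suffices to let $z$ range over a finite set $F$ that does not
depend on $w$.

For $z \in F$ define the answer set
$B_{i,z} := p(\{w \mid d(w,z) \in S_i\})$. By Lemma
\ref{lem:match}$(iii)$, $d(w,z)$ depends on $w$ only through $p(w)$. So
$p(w) \in B_{i,z}$ iff $d(w,z) \in S_i$. Consequently
\[
B = \bigcup_{z \in F}
\Bigl( p(D^k) \setminus \bigcup_{i=1}^{m} B_{i,z} \Bigr),
\]
which is of the required form.

$(ii)$ The instances of the covering problem are first-order sentences,
which gives one implication. Assume that this problem is decidable. By
the proof of Note \ref{not:retr} we can solve systems of equations. So
we can compute the operations on answer sets used above, decide whether
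an answer set is empty or contains a given point, and find a point in a
non-empty one.

We can also decide whether two polynomial maps are equal, by asking
whether the corresponding solution set covers the whole space. Hence we
can find $d$ by searching for a polynomial map such that
\[
p(d(x,y)) = p(x) \quad \mbox{and} \quad
d(x \ast y, \: x \diamond y) = x \diamond y,
\]
in the notation of the proof of the Matching Lemma. These identities
express its properties $(i)$ and $(ii)$, and $(iii)$ was derived from
$(ii)$.

In the proof of Lemma \ref{lem:test}, started with $U = D^k$, each
section $C_i$ is an answer set that we can compute, and each set $U$
that arises is the complement of a finite union of such sets. So we can
decide whether $U$ is empty and, if it is not, find $z \in U$ by
enumeration. Thus all steps of $(i)$ are effective. For a sentence they
end with a Boolean combination of answer sets in $D^0$, whose emptiness
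we can decide.
\HB
\II

Informally, for a reproductive algebra that is not propositional, a
solver for equations and a covering test suffice to evaluate every
formula built from equations without an {\em error}, provided that
outcomes may contain negated answers. The restriction to
non-propositional algebras is needed. Arithmetic with a conditional is
reproductive, but its answer sets are recursively enumerable, so their
Boolean combinations do not exhaust the definable sets.

For Herbrand algebras $(i)$ goes back to Mal'cev \cite{Mal71} and Maher
\cite{Mah88}, and for modules it is a special case of the Baur--Monk
theorem, see \cite{Bau76}. Apt \cite{Apt00} pointed to the connection
between his answers and the work of Maher as worth investigating.
Theorem \ref{thm:qe} shows that neither free constructors nor addition
are essential for it. Rectangular relations are known in model theory as
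normal formulas, and their use in quantifier elimination goes back to
the work of Palyutin \cite{Pal80} on Horn classes. What is new here is
that rectangularity and the uniform parametrization of the fibres of $p$
are derived from the existence of reproductive solutions.

\section{Conclusions and Future Work}
\label{sec:concl}

We studied the algebras over which every solvable equation can be
replaced by one equivalent substitution. Such an algebra either
expresses propositional clauses or obeys a decomposition rule modulo
linear equations. In the latter case its first-order formulas reduce to
Boolean combinations of answers. In dimension one only the types of
Robinson, Gauss and Boole remain.

These results describe the polynomials of an algebra and are not a
classification up to isomorphism. In particular, Robinson's type is
characterized by a rule. Besides the Herbrand algebras it includes, for
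example, the free actions of groups. It would be useful to know whether
all its members can be represented by suitably generalized trees.

The semantics of \cite{Apt00} also leaves room for equations with
several outcomes and with new variables. Example \ref{exa:convex} shows
that new variables lead to algebras outside our dichotomy. Several
outcomes admit all finite algebras, and also terms with a commutative
function symbol. We leave open whether these wider classes have a
structure theory of their own.

\end{document}
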